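\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\uy{\underline{y}}
\def\oy{\overline{y}}
\def\uH{\underline{H}}
\def\oF{\overline{F}}
\def\1{\mathbf{1}}

\title{Optimal bank regulation when equity may be cheap:\\ one linear rule traces the safety--profitability frontier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regulator limits a bank's portfolio, and the bank responds with its investment, dividend and recapitalization policy. We study this game in the Basel III model of Bayraktar, Chevalier, Ly Vath and Wang, extended to several risky assets. Within a fixed leverage ceiling, the regulator may impose any constraint that depends on the current asset-to-deposit ratio. Safety is the probability that no recapitalization or liquidation occurs before a given date. Suppose that a safety target must be met whatever the proportional issuance cost $\kappa'$ is. We find the exact supremum of shareholder value over all such rules and costs. One linear rule meets the target at every $\kappa'$ and comes within an explicit $O(\kappa')$ of that supremum. It is a liquidity coverage requirement in which asset $i$ has haircut $(\mu_i-r)/(\rho-r)$, its excess return divided by the excess cost of equity. The target, the horizon and the volatilities affect only the runoff rate. The same rule is asymptotically optimal when $\kappa'$ is known and tends to zero. In that limit, the survival probability tends to zero under every one-asset Basel triple in which neither the solvency ratio nor the haircut has this value. We assume a condition on the covariance of deposits and assets, which holds when they are uncorrelated and for the model's baseline parameters.
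\end{abstract}

\noindent{\bf Keywords}: bank regulation, Stackelberg game, liquidity coverage ratio, risk weights, optimal dividends, impulse and singular control, safety--profitability frontier.

\section{Introduction}

A limit on risky investment affects a bank's safety in two ways. It changes the dynamics of the balance sheet at each level of capital. It also changes the levels at which shareholders wish to operate, since they can move between levels by paying dividends and issuing equity. A rule that makes a thinly capitalized bank very safe also makes it unprofitable. Shareholders may then refuse to operate there, and the buffer that the rule was meant to protect goes unused.

Bayraktar, Chevalier, Ly Vath and Wang \cite{BCLW} give a tractable model in which both effects are present. Regulation consists of a solvency ratio $a_1$ and a Liquidity Coverage Ratio (LCR) with runoff rate $a_2$ and haircut $a_3$. Their regulator maximizes shareholder value subject to a lower bound on a finite-horizon survival probability. They treat this problem by simulation on a grid of triples and find $a_1$ to be the most effective instrument on that grid. They also observe that a bank with cheap access to equity wants to recapitalize much more often than the regulator would like. They leave the leader--follower problem with continuous strategy spaces open.

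In this paper the regulator may choose any measurable portfolio constraint that depends on the asset-to-deposit ratio and respects a fixed leverage ceiling. The bank survives as long as it is neither recapitalized nor liquidated. We consider two situations. In the first, the safety target must hold for every value of the issuance cost $\kappa'$, as is natural when the regulator does not know that cost. In the second, $\kappa'$ is known and tends to zero. Under Assumption \ref{ass}, both lead to the rule
\begin{equation}\label{rule0}
\text{total assets}\;-\;\sum_i\frac{\mu_i-r}{\rho-r}\times\text{holding of asset }i\;\;\geq\;\; a\times\text{deposits}.
\end{equation}
Here $\mu_i$ is the expected return of asset $i$, $r$ is the risk-free rate, and $\rho$ is the shareholders' discount rate. Only the number $a$ has to be calibrated.

Continuous-time models of regulated banks with costly equity include \cite{PK,HM,BLWY}. Capital and liquidity requirements of prescribed form are compared in \cite{HM,DGL}, and the level of a capital requirement is optimized in \cite{GJEC}. Avanzi, Wong and Zhu \cite{AWZ} compare several liquidation and payout regimes by value and expected lifetime. Jager and Schulz \cite{JS} study nonlinear risk-weight schedules by a perturbation method. The closest precedents for \eqref{rule0} are static. In mean--variance models, Kim and Santomero \cite{KS}, Rochet \cite{Rochet} and Glasserman and Kang \cite{GK} obtain risk weights determined by expected returns. Weights proportional to excess returns leave the asset mix undistorted, and that idea is theirs. The dynamic problem adds the constant of proportionality $1/(\rho-r)$, which is fixed by the payout decision, and optimality among all nonlinear rules at all horizons.

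On the mathematical side, we use two classical ideas. Dividend problems have concave value functions when the slope of the drift does not exceed the discount rate \cite{SLG}; see \cite{LZ} for the choice between issuance and liquidation. Rule \eqref{rule0} is the borderline case of this condition. We also compare diffusions through their drift-to-variance ratios, as in \cite{PS}. The main difficulty is the upper bound over all rules. A competing rule may be discontinuous and may oscillate on a scale that depends on $\kappa'$, so no structure of the bank's response can be assumed. We use a single deviation instead: at any time, the bank can pay out, reissue and start afresh.

First, we solve the bank's problem under \eqref{rule0} for every issuance cost (Theorem \ref{thm_response}). The bank recapitalizes only at the distress boundary, even when it may do so earlier. Its lifetime stochastically dominates that of an explicit reflected diffusion that does not depend on $\kappa'$.

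Second, we show that as $\kappa'\to0$ no sequence of rules with the same limiting value is safer than this diffusion, at any horizon (Theorem \ref{thm_converse}). The two results together solve the regulator's problem (Theorem \ref{thm_main}).

Third, we show that the haircut is forced. With one risky asset, an optimal continuous cap must coincide with \eqref{rule0} wherever that rule is tighter than the leverage ceiling (Proposition \ref{prop_rigid}). None of the feasible triples on the grid of \cite{BCLW} guarantees a positive survival probability uniformly in $\kappa'$ (Corollary \ref{cor_basel}).

The economic reason is short. Under \eqref{rule0}, one more unit of equity allows just enough extra investment to earn the return $\rho$. Shareholders are then willing to operate anywhere in the buffer, and any positive issuance cost makes them want to use all of it. With a smaller haircut they abandon the bottom of the buffer when equity is cheap. With a larger one they pay out the top.

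As in \cite{BCLW}, the analysis concerns one bank and has no runs or systemic effects. Our criterion involves only the first intervention, and it counts a voluntary recapitalization as one. We do not determine the best rule for a known issuance cost that is not small.

Section \ref{sec2} sets up the game, and Section \ref{sec3} states the main results. Section \ref{sec4} draws the consequences for Basel triples and for delegation. All proofs are in Appendix \ref{app}.

\section{Balance-sheet dynamics, regulatory rules, and the regulator's problem}\label{sec2}

There are $n$ risky assets with excess returns $m_i=\mu_i-r>0$ and volatility vectors $\sigma_i\in\R^{n+1}$. Deposits follow a geometric Brownian motion with drift $\mu_L=\gamma+r_L$ and volatility vector $\sigma_L\in\R^{n+1}$, where $r_L$ is the deposit rate. The vectors $\sigma_1,\dots,\sigma_n,\sigma_L$ are linearly independent. Let $Y$ be the asset-to-deposit ratio and $U$ the vector of risky holdings per unit of deposits. The model of \cite{BCLW} is the case $n=1$, with $U=\pi Y$.

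As in \cite[Proposition 2.1]{BCLW}, we take deposits as num\'eraire. Cash flows per unit of deposits are then discounted at the rate $\rho_L=\rho-\mu_L$ under a measure $\P^*$. Between equity issues,
\[
dY_t=b(Y_t,U_t)\,dt+\Sigma(Y_t,U_t)\cdot dW_t-dZ_t,
\]
where $W$ is a $\P^*$-Brownian motion, $Z$ is the cumulative dividend, and
\[
b(y,u)=(r-\mu_L)y+\gamma+m\cdot u,\qquad \Sigma(y,u)=\sum_iu_i\sigma_i-(y-1)\sigma_L .
\]
The physical measure $\P$ has density $\Lambda_t=\exp(-\sigma_L\cdot W_t-\frac12|\sigma_L|^2t)$ on $\Fc_t$. Under $\P$ the drift is $b^{\P}=b-\sigma_L\cdot\Sigma$. The state space is $[\uy,\infty)$, where $\uy>1$ is the distress boundary. In particular, $|\Sigma|$ is bounded away from zero.

Portfolios are subject to a fixed ceiling
\[
\Gamma_0(y)=\{u\in\R^n_+:\ w\cdot u\leq y-w_0\},\qquad w_1,\dots,w_n>0,\quad w_0\in[0,1].
\]
The choice $w_1=\dots=w_n=1$, $w_0=0$ is the no-leverage restriction $\pi\leq1$. Other choices describe a statutory minimum LCR. A \emph{rule} is a family of sets $\Gamma(y)\subset\Gamma_0(y)$ with Borel graph and with $0\in\Gamma(y)$. For $n=1$, the Basel triple $(a_1,a_2,a_3)$ is the rule
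\begin{equation}\label{basel}
\Gamma(y)=\Gamma_0(y)\cap\Big[0,\ \min\Big(\frac{y-1}{a_1},\frac{y-a_2}{a_3}\Big)\Big].
\end{equation}

A \emph{strategy} consists of a progressively measurable process $U$ with $U_t\in\Gamma(Y_t)$, an adapted nondecreasing c\`adl\`ag process $Z$, and equity issues at stopping times $\tau_1<\tau_2<\cdots$ that tend to infinity. Strategies are understood in the weak sense, so the filtered probability space is part of the strategy. At any instant a lump dividend is paid first, and it may not take $Y$ below $\uy$. An issue then moves the state from its current level $\widehat Y_j$ to a chosen level $Y_{\tau_j}>\widehat Y_j$. The amount issued is
\[
\xi_j=\frac{Y_{\tau_j}-\widehat Y_j+\kappa(\widehat Y_j-1)}{1-\kappa'},\qquad \kappa,\kappa'\in(0,1).
\]
We require $\E^*\sum_je^{-\rho_L\tau_j}\xi_j<\infty$. At $\uy$ the bank must issue or liquidate, and all controls stop at the liquidation time $\zeta$. Shareholders receive
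\[
J=\E^*\Big[\int_{[0,\zeta]}e^{-\rho_Lt}dZ_t-\sum_je^{-\rho_L\tau_j}\big(\xi_j-\kappa(\widehat Y_j-1)\big)+e^{-\rho_L\zeta}(\uy-1)\Big].
\]
Let $v(y;\Gamma,\kappa')$ be the supremum of $J$ from the initial state $y$. We fix $\kappa$ and write $k=\kappa'/(1-\kappa')$.

In the \emph{delegated} regime the bank may issue from any level. In the \emph{coordinated} regime it may issue only from $\uy$. Every result below holds in each regime.

The following quantities organize the analysis:
\[
\lambda=\rho-r,\qquad h_i=\frac{m_i}{\lambda},\qquad H(y,u)=y-h\cdot u,\qquad K(a)=\frac{\rho-r_L-\lambda a}{\rho_L}.
\]
Thus $H$ is the stock of liquid assets per unit of deposits, computed with the haircuts $h_i$. On $\Gamma_0(y)$ it takes exactly the values in $[\uH(y),y]$, where
\[
\uH(y)=(1-\bar h)y+\bar hw_0,\qquad \bar h=\max_i h_i/w_i .
\]

\begin{Assumption}\label{ass}
The following conditions hold throughout.
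\begin{enumerate}
\item[(i)] $\rho_L>0$, $\lambda>0$, $\bar h<1$, and the solution $\oy$ of $K(\uH(\oy))=0$ satisfies $\oy>\uy$.
\item[(ii)] There is $\chi\leq1$ such that $\sigma_i\cdot\sigma_L=\chi m_i$ for all $i$, and
\[
q(y):=\chi\big((r-\mu_L)y+\gamma\big)+|\sigma_L|^2(y-1)\geq0\quad\text{on }[\uy,\oy].
\]
\end{enumerate}
\end{Assumption}

Part (i) restates the standing conditions of \cite{BCLW} for the ceiling $\Gamma_0$. It makes the value finite and excludes the case in which the bank can never earn a profit. Part (ii) holds with $\chi=0$ if deposits are uncorrelated with the assets. For $n=1$ its first equation only defines $\chi$. It can be dropped if survival is measured under $\P^*$, since the proofs then apply with $\chi=0$, $q=0$ and $\Lambda=1$.

Direct computation gives
\begin{equation}\label{drift}
b(y,u)=\rho_L\big(y-1+K(H(y,u))\big),\qquad b^{\P}(y,u)=(1-\chi)b(y,u)+q(y).
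\end{equation}
The first identity means that the bank's economic profit depends on its balance sheet only through $H_t=H(Y_t,U_t)$.

\begin{Proposition}[Franchise value]\label{prop_franchise}
For every strategy started at $y$, we have $J=y-1+\Phi$, where
\begin{equation}\label{Phi}
\Phi=\E^*\Big[\int_0^\zeta\rho_Le^{-\rho_Lt}K(H_t)\,dt-k\sum_je^{-\rho_L\tau_j}\big(Y_{\tau_j}-\widehat Y_j+\kappa(\widehat Y_j-1)\big)\Big].
\end{equation}
In particular, $v(y;\Gamma,\kappa')$ is nonincreasing in $\kappa'$.
\end{Proposition}

Let $\tau=\tau_1\wedge\zeta$ be the time of the first intervention. In the coordinated regime this is the hitting time of $\uy$, which is the stress time of \cite[Section 4.3]{BCLW}. In the delegated regime every recapitalization counts, as in \cite[Section 4.4]{BCLW}. For $T>0$ and an initial state $y_0>\uy$, define
\[
p(T,y_0;\Gamma,\kappa')=\lim_{\varepsilon\downarrow0}\ \sup\big\{\P(\tau>T):\ J\geq v(y_0;\Gamma,\kappa')-\varepsilon\big\}.
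\]
This definition does not require a best response to exist, and it breaks ties in favor of the rule. The rule that we propose will not rely on tie-breaking. We say that $\Gamma$ \emph{meets the target $\eta$ at cost $\kappa'$} if $p(T,y_0;\Gamma,\kappa')\geq\eta$. The regulator seeks the largest shareholder value among rules that meet the target.

\section{Characterization of the optimal regulation}\label{sec3}

\subsection{The bank's response to the linear rule}

Set $a_-=\uH(\uy)$ and $a_+=\min(\uy,\uH(\oy))$, so that $a_-<a_+$. For $a\in[a_-,a_+]$, rule \eqref{rule0} is
\[
\Gamma^a(y)=\{u\in\Gamma_0(y):\ H(y,u)\geq a\}.
\]
It is tighter than the ceiling exactly below the level
\[
y_a=\frac{a-\bar hw_0}{1-\bar h}\in[\uy,\oy].
\]
For $a<1$ it is an LCR with runoff rate $a$. For $a=1$ it is a risk-weighted solvency requirement. For $a>1$ it adds to that requirement a capital charge $a-1$ per unit of deposits.

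For $y\in[\uy,y_a]$, let $u_a(y)$ be the portfolio that minimizes $|\Sigma(y,u)|$ over all $u\in\Gamma_0(y)$ with $H(y,u)=a$. For $n=1$ it is $u_a(y)=(y-a)/h$. Put
\[
s_a(y)=|\Sigma(y,u_a(y))|,\qquad b_a(y)=\rho_L(y-1+K(a)),\qquad \beta_a=(1-\chi)b_a+q .
\]
Note that $b_a>0$ and $\beta_a\geq0$. The \emph{benchmark diffusion} $Y^a$ has drift $\beta_a$ and volatility $s_a$. It starts at $y\wedge y_a$ and is reflected downward at $y_a$. Let $\tau^a$ be its hitting time of $\uy$, and set
\[
p_a(T,y)=\P(\tau^a>T).
\]
In particular, $p_{a_-}=0$. None of these objects depends on $\kappa$ or $\kappa'$.

\begin{Theorem}[Response to the linear rule]\label{thm_response}
Let $a\in(a_-,a_+)$, $\kappa'\in(0,1)$ and $y_0>\uy$. Under $\Gamma^a$ the bank has an optimal strategy, and the following statements hold.
\begin{enumerate}
\item[(i)] The value function is concave. There is a barrier $y^*\in(y_a,\oy)$ such that every optimal strategy pays out exactly the excess over $y^*$, and issues or liquidates only when $Y$ has diffused to $\uy$.
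\item[(ii)] Every optimal strategy satisfies $\P(\tau>T)\geq p_a(T,y_0)$ for all $T>0$.
\item[(iii)] With $\omega=\sqrt{2\rho_L}/\max s_a$ and $C_a=(y_a-1)/\big(1-1/\cosh(\omega(y_a-\uy))\big)$,
\[
y_0-1+K(a)-C_ak\ \leq\ v(y_0;\Gamma^a,\kappa')\ \leq\ y_0-1+K(a).
\]
\end{enumerate}
\end{Theorem}

\subsection{An upper bound for all rules}

The next theorem assumes no regularity of the rules, and it allows them to be tailored to the issuance cost.

\begin{Theorem}[Upper bound on safety]\label{thm_converse}
Let $y_0>\uy$, let $\Gamma_j$ be any rules, and let $\kappa'_j\to0$. Suppose that $v(y_0;\Gamma_j,\kappa_j')$ converges, and write the limit as $y_0-1+K(a)$. Then $a\in[a_-,a_+]$ and
\[
\limsup_{j\to\infty}p(T,y_0;\Gamma_j,\kappa'_j)\leq p_a(T,y_0)\qquad\text{for every }T>0 .
\]
\end{Theorem}

When equity is cheap, the bank can move to any capital level at little cost. It must therefore earn the same profit, on average, at all the levels where it agrees to stay. This forces $H$ to equal $a$ in a weak sense, which fixes the drift and confines the bank below $y_a$. By convexity, oscillations of $H$ around $a$ can only add variance.

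\subsection{The optimal rule}

Fix $T>0$ and $y_0>\uy$. The map $a\mapsto p_a(T,y_0)$ is continuous on $[a_-,a_+]$ by Lemma \ref{lem_test}. Let $\bar\eta$ be its maximum. For $0<\eta<\bar\eta$, define
\[
a_\eta=\min\{a:\ p_a(T,y_0)\geq\eta\}\in(a_-,a_+),\qquad V_\eta=y_0-1+\frac{\rho-r_L-(\rho-r)a_\eta}{\rho-\mu_L}.
\]

\begin{Theorem}[Optimal regulation]\label{thm_main}
Under Assumption \ref{ass}, let $0<\eta<\bar\eta$.
\begin{enumerate}
\item[(i)] The rule $\Gamma^{a_\eta}$ meets the target at every $\kappa'\in(0,1)$, whichever optimal strategy the bank uses. Its value lies between $V_\eta-C_{a_\eta}\kappa'/(1-\kappa')$ and $V_\eta$.
\item[(ii)] If a rule $\Gamma$ meets the target at all sufficiently small costs, then $v(y_0;\Gamma,\kappa')\leq V_\eta$ for every $\kappa'\in(0,1)$.
\item[(iii)] If the rule may depend on the cost, then
\[
\lim_{\kappa'\downarrow0}\ \sup\big\{v(y_0;\Gamma,\kappa'):\ \Gamma\text{ meets the target at cost }\kappa'\big\}=V_\eta .
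\]
\end{enumerate}
If $\eta>\bar\eta$, then no rule meets the target once $\kappa'$ is small enough.
\end{Theorem}

Parts (i) and (ii) give a bound at each fixed cost. No rule that is safe for all costs can improve on $\Gamma^{a_\eta}$ by more than $C_{a_\eta}k$. The optimization over set-valued rules thus reduces to one scalar equation, $p_a(T,y_0)=\eta$. Regulators with different horizons, targets or volatility estimates may disagree about $a$, but they all choose the haircuts $(\mu_i-r)/(\rho-r)$.

\section{Solvency, liquidity, and delegation on the frontier}\label{sec4}

\subsection{Which rules can be efficient}

Call a rule \emph{continuous} if its values are compact and vary continuously in the Hausdorff metric. For such a rule, set
\[
H_\Gamma(y)=\min_{u\in\Gamma(y)}H(y,u),\qquad a(\Gamma)=\min\Big(\min_{y\geq\uy}H_\Gamma(y),\ \uH(\oy)\Big).
\]

\begin{Proposition}[Rigidity]\label{prop_rigid}
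Let $\Gamma$ be continuous, and let $a=a(\Gamma)$, $T>0$ and $y_0>\uy$. As $\kappa'\to0$, we have $v(y_0;\Gamma,\kappa')\to y_0-1+K(a)$, and the following hold.
\begin{enumerate}
\item[(i)] If $\{H_\Gamma=a\}$ has Lebesgue measure zero, then $p(T,y_0;\Gamma,\kappa')\to0$.
\item[(ii)] If $a>a_-$ and $H_\Gamma\not\equiv a$ on $[\uy,y_a]$, then $\limsup p(T,y_0;\Gamma,\kappa')<p_a(T,y_0)$.
\end{enumerate}
\end{Proposition}

Suppose that a continuous rule meets the target at all small costs and that its value tends to $V_\eta$. Since $p_{a_\eta}(T,y_0)=\eta$, it must satisfy $H_\Gamma\equiv a_\eta$ on $[\uy,y_{a_\eta}]$. For $n=1$, its cap on this interval is therefore exactly $(y-a_\eta)/h$.

For the Basel rule \eqref{basel}, the function $H_\Gamma$ is piecewise affine. Its slopes are among $1-h/a_1$, $1-h/a_3$ and $1-\bar h>0$. Part (i) then gives the following.

\begin{Corollary}\label{cor_basel}
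Let $n=1$. If neither $a_1$ nor $a_3$ equals $(\mu-r)/(\rho-r)$, then the survival probability under \eqref{basel} tends to zero as $\kappa'\to0$, for every horizon and initial state.
\end{Corollary}

\begin{Remark}
Suppose that $a_1<h<a_3$, that $H_\Gamma$ is minimized above $\uy$, and that $K(a(\Gamma))>0$. A bank with cheap equity then stays close to that minimizer and intervenes long before it could diffuse to $\uy$. The threshold description in \cite[Theorem 3.1]{BCLW} therefore cannot hold for these triples when $\kappa'$ is small. Our proofs use neither that theorem nor the concavity statement behind it.
\end{Remark}

\subsection{Delegating the intervention threshold}

The value $V_\eta$ and the rule $\Gamma^{a_\eta}$ are the same in the coordinated and delegated regimes. Under this rule, a bank that is free to issue at any level waits for $\uy$, by Theorem \ref{thm_response}(i). Such a bank could imitate any higher trigger, so a higher trigger cannot benefit it. The disagreement over the trigger reported in \cite[Sections 4.4--4.5]{BCLW} thus disappears under the linear rule, for all issuance costs.

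\subsection{The baseline parameters}

The baseline of \cite{BCLW} has $r=0.02$, $\mu=0.04$, $\mu_L=0.03$, $\gamma=0.02$, $\rho=0.12$, $\uy=1.02$, $\kappa=0.01$ and $\kappa'=0.02$. The asset and deposit volatilities are $0.08$ and $0.03$, with correlation $0.2$. We impose $\pi\leq1$. Then $\oy=1.375$, $\chi=0.024$ and $q(y)=0.00024+0.00066(y-1)$, so Assumption \ref{ass} holds. We obtain
\[
h=0.2,\qquad (a_-,a_+)=(0.816,\,1.02),\qquad y_a=1.25\,a,\qquad K(a)=\frac{0.11-0.1a}{0.09}.
\]
The feasible grid of \cite[Section 4.3]{BCLW} has $a_1\leq0.12$ and $a_3\geq0.25$, so Corollary \ref{cor_basel} applies to all of it. That grid also has $a_2\leq0.2$, which makes the LCR slack under $\pi\leq1$. The rules $\Gamma^a$ have far higher runoff rates, so a search on that grid could not find them.

The constant $C_a$ is crude. Take $a=0.93$. In Step 4 of the proof of Theorem \ref{thm_response}, use $z=1.025$ and $c(y)=18d^3+0.12$, where $d=y_a-y\in[0,0.1425]$. Since $s_a(y)\leq0.4(y-a)$,
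\[
\tfrac12s_a^2c''+b_ac'\leq54d\,(0.008649-0.106025\,d+0.25\,d^2)\leq0.0108\leq\rho_Lc .
\]
Moreover, $c(\uy)-c(z)>0.0052=z-\uy+\kappa(\uy-1)$. Hence
\[
0.3864\leq v(1.2;\Gamma^{0.93},0.02)\leq0.3889 .
\]
At the baseline issuance cost, the loss relative to the upper bound $y_0-1+K(a)$ is thus below $0.7\%$.

\section{Appendix}\label{app}

We write $\Lc^uf=\frac12|\Sigma(y,u)|^2f''+b(y,u)f'$. On $\Gamma_0(y)$, the quantities $|b|$, $|\Sigma|$ and $|H|$ are at most a constant times $y$.

A nonempty polyhedron $\{u:Au\leq d\}$ is a Lipschitz function of $d$ in the Hausdorff metric \cite{Hoffman}. Hence $\Gamma^a$ is continuous, and
\[
S(y,a')=\min\{|\Sigma(y,u)|^2:\ u\in\Gamma_0(y),\ H(y,u)=a'\},\qquad \uH(y)\leq a'\leq y,
\]
is Lipschitz on bounded sets. It is also convex, and $S(y,a)=s_a^2(y)$. The minimizer is unique by strict convexity, and it is therefore continuous.

\subsection*{Proof of Proposition \ref{prop_franchise}}
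\begin{proof}
Linear growth of the coefficients and integrability of the issues give $\E^*\sup_{s\leq t}Y_s<\infty$, by the Burkholder--Davis--Gundy inequality on short intervals. So $\int e^{-\rho_Ls}\Sigma\cdot dW$ is a martingale. Apply It\^o's formula to $e^{-\rho_Lt}(Y_t-1)$ up to $t\wedge\zeta$. By \eqref{drift}, its drift is $\rho_Le^{-\rho_Lt}K(H_t)$.

We have $K(H_t)\leq K(\uH(Y_t))$, and the right-hand side is affine and strictly decreasing in $Y_t$. Taking expectations therefore gives $\E^*\int_0^\zeta e^{-\rho_Lt}Y_t\,dt<\infty$. Consequently,
\begin{equation}\label{transv}
e^{-\rho_Lt}\,\E^*[Y_t\1_{\{t<\zeta\}}]\to0\quad\text{along a sequence }t\to\infty .
\end{equation}
Pass to the limit along this sequence, and use
\[
\xi_j-\kappa(\widehat Y_j-1)=(Y_{\tau_j}-\widehat Y_j)+k\big(Y_{\tau_j}-\widehat Y_j+\kappa(\widehat Y_j-1)\big).
\]
This gives \eqref{Phi}. When issues are described by their target levels, the set of strategies does not depend on $\kappa'$. Monotonicity follows.
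\end{proof}

\subsection*{Proof of Theorem \ref{thm_response}}

We begin with two lemmas that are also used for Theorem \ref{thm_converse}. Let $\widetilde Y$ be the process $Y$ stopped at $\tau$, with any issue at $\tau$ omitted.

\begin{Lemma}\label{lem_apriori}
Fix $T$ and $y_0$. There is a constant $C$, independent of the rule, the costs and the strategy, such that under both $\P$ and $\P^*$,
\[
\E\Big[\sup_{t\leq T}\widetilde Y_t^2+Z_{T\wedge\tau}\Big]\leq C,\qquad \E\int_0^{T\wedge\tau}g(Y_t)\,dt\leq C\int_{\uy}^\infty g(y)\,dy
\]
for every Borel function $g\geq0$.
\end{Lemma}
\begin{proof}
Dividends decrease $\widetilde Y^2$. The bound on $\widetilde Y$ therefore follows from It\^o's formula, linear growth and Gronwall's lemma. The state equation then bounds $Z$. For continuous integrable $g\geq0$, apply It\^o's formula to a function $G$ with $G''=g$ and $|G'|\leq\int g$. All terms other than $\frac12\int g(Y_t)|\Sigma|^2dt$ have expectation at most $C\int g$ in absolute value. Since $|\Sigma|$ is bounded below, the second bound follows. It is an inequality between measures, so it extends to Borel $g$.
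\end{proof}

\begin{Lemma}\label{lem_test}
For $T>0$ and $y>\uy$, the map $a\mapsto p_a(T,y)$ is continuous on $[a_-,a_+]$. Let $a>a_-$, and let $\phi:\R_+\to[0,1]$ be smooth, nondecreasing and eventually equal to $1$. Set $\psi(t,y)=\E_y\phi(t+\tau^a)$. Then $\psi$ is constant in $y$ on $[y_a,\infty)$. On $\R_+\times[\uy,y_a]$ it is $C^{1,2}$ with bounded derivatives, and
\begin{gather*}
\psi_t+\beta_a\psi_y+\tfrac12s_a^2\psi_{yy}=0,\qquad \psi(t,\uy)=\phi(t),\qquad\psi_y(t,y_a)=0,\\
\psi_t\geq0,\qquad\psi_y\geq0,\qquad\psi_{yy}\leq0 .
\end{gather*}
\end{Lemma}
\begin{proof}
For $\alpha>0$ we have $\E_ye^{-\alpha\tau^a}=f(y\wedge y_a)/f(\uy)$, where $\frac12s_a^2f''+\beta_af'=\alpha f$, $f(y_a)=1$ and $f'(y_a)=0$. So the law of $\tau^a$ is weakly continuous in $(a,y)$, including at $a=a_-$. Passage times of a regular diffusion have no atoms in $(0,\infty)$; see \cite[Chapter 4]{IM}. This proves the first claim.

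The function $\psi_t=\E_y\phi'(t+\tau^a)$ is continuous, bounded and nonnegative. By the Markov property,
\[
\E_y\int_0^{\tau^a}\psi_t(t,Y^a_s)\,ds=\E_y\int_0^{\tau^a}\phi'(t+\tau^a-s)\,ds=\psi(t,y)-\phi(t).
\]
The Green formula for $Y^a$ now gives
\[
\psi_y(t,y)=\int_y^{y_a}\frac{2\psi_t(t,z)}{s_a^2(z)}\exp\Big(\int_y^z\frac{2\beta_a}{s_a^2}\Big)dz\geq0 .
\]
The regularity and the equation follow. Since $\beta_a\geq0$, the equation gives $\psi_{yy}\leq0$.
\end{proof}

The derivative $\psi_{yy}$ may jump at $y_a$. It\^o's formula still applies to $\psi(t,\widetilde Y_t)$, by mollification and Lemma \ref{lem_apriori}.

\begin{proof}[Proof of Theorem \ref{thm_response}]
\emph{Step 1: a concave solution.} Put $\widehat K(y)=K(\max(a,\uH(y)))$. This function equals $K(a)>0$ up to $y_a$, decreases strictly afterwards, and vanishes at $\oy$. The largest drift allowed by $\Gamma^a$ is $\widehat b(y)=\rho_L(y-1+\widehat K(y))$. For $B\in[y_a,\oy]$, let $f_B$ solve on $[\uy,B]$
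\begin{equation}\label{ode}
f''=\min_{u\in\Gamma^a(y)}\frac{2\,(\rho_Lf-b(y,u)f')}{|\Sigma(y,u)|^2},\qquad f(B)=B-1+\widehat K(B),\quad f'(B)=1 .
\end{equation}
Extend it with slope one beyond $B$. The right-hand side of the equation is continuous, and it is uniformly Lipschitz in $(f,f')$. So $f_B$ exists, is unique, and depends continuously on $B$. For $B=y_a$ it equals $y-1+K(a)$.

Let $B>y_a$ and $f=f_B$. Work on the maximal interval ending at $B$ on which $f'>0$, and set $G=\widehat bf'-\rho_Lf$. The numerator in \eqref{ode} is $2((\widehat b-b)f'-G)$, and the minimum of $\widehat b-b$ is zero. Hence $f''=-\vartheta G$ for a function $\vartheta$ that lies between two positive constants. Therefore
\[
G'=\rho_L\widehat K'f'-\widehat b\,\vartheta\,G\quad\text{a.e.},\qquad G(B)=0 .
\]
We have $\widehat K'\leq0$, with strict inequality near $B$. Integrating backward gives $G>0$ to the left of $B$. So $f''<0$ and $f'>1$ there, and the interval extends to $\uy$. Also $f''(B)=0$, so the extension is $C^2$.

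Now define
\[
\Psi(B)=f_B(\uy)-\max\Big\{\uy-1,\ \max_{z\geq\uy}\big[f_B(z)-(1+k)(z-\uy)\big]-k\kappa(\uy-1)\Big\}.
\]
This function is continuous, and $\Psi(y_a)=\min\{K(a),k\kappa(\uy-1)\}>0$. For $B=\oy$ we have $f_B(\oy)=\oy-1$ and $f_B'>1$ below $\oy$, so $\Psi(\oy)<0$. Choose a root $y^*\in(y_a,\oy)$ and put $f=f_{y^*}$. Then $f\geq\uy-1>0$.

\emph{Step 2: verification.} For $y\leq y^*$, equation \eqref{ode} says that $\max_{u\in\Gamma^a(y)}\Lc^uf=\rho_Lf$. For $y<y^*$ the maximizer $u^*(y)$ is unique and continuous, because $f''<0$. For $y>y^*$,
\[
\Lc^uf-\rho_Lf\leq\rho_L\big(\widehat K(y)-\widehat K(y^*)\big)<0 .
\]
Concavity and $\Psi(y^*)=0$ give $\int_{\uy}^\infty(f'-1-k)^+\leq k\kappa(\uy-1)$. Hence, for $z>y\geq\uy$,
\[
f(z)-f(y)-(1+k)(z-y)-k\kappa(y-1)\leq-k\kappa(y-\uy).
\]
Apply It\^o's formula to $e^{-\rho_Lt}f(Y_t)$ and use \eqref{transv}. For any strategy, $f(y_0)-J$ is the expected discounted sum of four nonnegative terms:
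\begin{itemize}
\item $(\rho_Lf-\Lc^Uf)\,dt$;
\item the integral of $f'-1$ along the dividend payments;
\item a loss of at least $k\kappa(\widehat Y_j-\uy)$ at each issue;
\item $f(\uy)-(\uy-1)$ at liquidation.
\end{itemize}

All four vanish for the following strategy. Hold $u^*(Y)$ and reflect at $y^*$. At $\uy$, liquidate if $f(\uy)=\uy-1$. Otherwise issue up to the maximizing $z$ in the definition of $\Psi$, which exceeds $\uy$ because $k\kappa(\uy-1)>0$. The coefficients are bounded and nondegenerate, so this strategy exists in the weak sense. Its cycles are i.i.d.\ with positive length, so its discounted issuance is integrable.

Thus $f$ is the value function in both regimes, and the four terms vanish for every optimal strategy. The strict inequalities above then give (i). They also show that $U_t=u^*(Y_t)$ a.e.\ on $\{Y_t<y^*\}$.

\emph{Step 3: survival.} Fix $y<y_a$, and write $b^*=b(y,u^*(y))$ and $S^*=|\Sigma(y,u^*(y))|^2$. The portfolio $u_a(y)$ is allowed and has the largest drift, so $b^*\leq b_a$. Since $\Lc^{u^*}f\geq\Lc^{u_a}f$, $f'>0$ and $f''<0$, we obtain $S^*\leq s_a^2$. By \eqref{ode},
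\[
\frac{b^*f'-\rho_Lf}{S^*}=-\frac{f''}2\geq\frac{b_af'-\rho_Lf}{s_a^2},
\qquad\text{so}\qquad
\frac{b^*}{S^*}-\frac{b_a}{s_a^2}\geq\frac{\rho_Lf}{f'}\Big(\frac1{S^*}-\frac1{s_a^2}\Big)\geq0 .
\]
By \eqref{drift} and Assumption \ref{ass}(ii), it follows that $b^{\P}(y,u^*)/S^*\geq\beta_a/s_a^2$. With $\psi$ as in Lemma \ref{lem_test},
\[
\frac{\psi_t+b^{\P}(y,u^*)\psi_y}{S^*}+\frac{\psi_{yy}}2\ \geq\ \frac{\psi_t+\beta_a\psi_y}{s_a^2}+\frac{\psi_{yy}}2=0 .
\]
Above $y_a$, the drift of $\psi(t,Y_t)$ is $\psi_t\geq0$. Dividends move $Y$ only within $[y^*,\infty)$, where $\psi$ is constant in $y$. So $\psi(t\wedge\tau,\widetilde Y_t)$ is a $\P$-submartingale, and $\widetilde Y_\tau=\uy$.

Take $\phi=0$ on $[0,T]$ and $\phi=1$ on $[T+\delta,\infty)$. Then
\[
\P(\tau>T)\geq\E\,\phi\big(\tau\wedge(T+\delta)\big)\geq\psi(0,y_0)\geq p_a(T+\delta,y_0).
\]
Letting $\delta\downarrow0$ proves (ii).

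\emph{Step 4: value.} The upper bound follows from \eqref{Phi}, since $K(H_t)\leq K(a)$ and $K(a)>0$. For the lower bound, hold $u_a(Y)$, reflect at $y_a$, and issue up to a fixed $z\in(\uy,y_a]$ at each visit to $\uy$. Then $H\equiv a$ and $\zeta=\infty$. Suppose that a $C^2$ function $c\geq0$ on $[\uy,y_a]$ satisfies
\[
\tfrac12s_a^2c''+b_ac'\leq\rho_Lc,\qquad c'(y_a)=0,\qquad c(\uy)-c(z)\geq z-\uy+\kappa(\uy-1).
\]
It\^o's formula for $e^{-\rho_Lt}c(Y_t)$ bounds the expected sum in \eqref{Phi} by $c(y_0\wedge y_a)$. So $\Phi\geq K(a)-k\,c(y_0\wedge y_a)$. Since $b_a>0$, the three conditions hold for
\[
z=y_a,\qquad c(y)=\frac{(y_a-1)\cosh(\omega(y_a-y))}{\cosh(\omega(y_a-\uy))-1}\leq C_a .
\]
This proves (iii).
\end{proof}

\subsection*{Proof of Theorem \ref{thm_converse}}

For a rule $\Gamma$ and a cost $\kappa'$, let $\oF$ be the supremum of $\Phi$ over all strategies with any integrable $\Fc_0$-measurable initial state. Then $0\leq\oF\leq K(a_-)$. Define $\widehat a$ by $K(\widehat a)=\oF$.

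\begin{Lemma}[Restarting]\label{lem_restart}
For every $y\geq\uy$,
\begin{equation}\label{osc}
\oF-k(\oy-1)\leq v(y;\Gamma,\kappa')-(y-1)\leq\oF .
\end{equation}
For every $\varepsilon$-optimal strategy, all $t_1\leq t_2$, and every bounded $\Fc_{t_1}$-measurable variable $X$,
\begin{equation}\label{avg}
\Big|\E^*\Big[X\int_{t_1\wedge\tau}^{t_2\wedge\tau}e^{-\rho_Lt}(H_t-\widehat a)\,dt\Big]\Big|\leq\frac2\lambda\big(\varepsilon+k(\oy-1)\big)\|X\|_\infty .
\end{equation}
\end{Lemma}
\begin{proof}
For a stopping time $\theta\leq\zeta$, consider the part of the payoff \eqref{Phi} that accrues from $\theta$ on, discounted to $\theta$. Let $F_\theta$ be its conditional expectation given $\Fc_\theta$, including the cost of an issue at $\theta$. Let $F_\theta^+\geq F_\theta$ be the same quantity without that cost. Both vanish on $\{\theta=\zeta\}$.

Let $A\in\Fc_\theta$ be an event of positive probability on which $\theta$ is bounded and $\theta<\zeta$. The rule depends only on the current state. So shifting time by $\theta$ and conditioning on $A$ produces a strategy with initial state $Y_\theta$ and payoff $\E^*[F^+_\theta\mid A]$. Therefore $F_\theta\leq F_\theta^+\leq\oF$ a.s.

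Suppose that $\oF>0$, and let $0<\delta<\oF$. Take a strategy with $\Phi>\oF-\delta$, and let $\theta=\inf\{t\geq0:Y_t\leq\oy\}$. Before $\theta$ we have $K(H_t)\leq0$, so
\[
\oF-\delta<\E^*\big[e^{-\rho_L\theta}F_\theta^+\1_{\{\theta<\zeta\}}\big].
\]
Hence $\{\theta<\zeta,\ \theta\leq N,\ F_\theta^+>\oF-\delta\}$ has positive probability for some $N$. Shift and condition on this event. We obtain a strategy that starts in $(\uy,\oy]$, takes no action at time zero, and has payoff above $\oF-\delta$.

Now take any strategy and any bounded stopping time $\theta\leq\tau$. Replace all actions from $\theta$ on by the following. Pay dividends down to $\uy$, issue up to the initial state of an independent copy of the strategy just constructed, and follow that copy. This is allowed in both regimes, and the issue costs at most $k(\oy-1)$ in \eqref{Phi}. The new continuation payoff is at least $\oF-\delta-k(\oy-1)$. If $\oF=0$, pay down to $\uy$ and liquidate instead.

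Taking $\theta=0$ and $\delta\downarrow0$ proves \eqref{osc}. For an $\varepsilon$-optimal strategy, the deviation gains at most $\varepsilon$. So the variable $R_\theta=e^{-\rho_L\theta}(\oF-F_\theta)$ satisfies
\[
R_\theta\geq0,\qquad\E^*R_\theta\leq\varepsilon+k(\oy-1).
\]
Put $\theta_i=t_i\wedge\tau$. There is no issue in $[\theta_1,\theta_2)$, and $\rho_L(K(H_t)-\oF)=-\lambda(H_t-\widehat a)$. The tower property therefore gives
\[
\lambda\,\E^*\Big[\int_{\theta_1}^{\theta_2}e^{-\rho_Lt}(H_t-\widehat a)\,dt\ \Big|\ \Fc_{\theta_1}\Big]=R_{\theta_1}-\E^*[R_{\theta_2}\mid\Fc_{\theta_1}].
\]
Multiply by the $\Fc_{\theta_1}$-measurable variable $X\1_{\{t_1<\tau\}}$ and take expectations. This proves \eqref{avg}.
\end{proof}

\begin{Lemma}[Averaging]\label{lem_avg}
In the setting of Theorem \ref{thm_converse}, take $\varepsilon_j$-optimal strategies with $\varepsilon_j\to0$. Let $\Theta(t,y)$ be bounded and uniformly continuous, and let $g(y)$ be bounded and Borel. Then, under the physical measure and with the index $j$ suppressed,
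\[
\E\int_0^{T\wedge\tau}\Theta(t,Y_t)\,g(Y_t)\,(H_t-a)\,dt\to0 .
\]
\end{Lemma}
\begin{proof}
By \eqref{osc}, $\widehat a_j\to a$. By Lemma \ref{lem_apriori}, the processes $(H_t-a)\1_{\{t<\tau\}}$ are bounded in $L^2([0,T]\times\Omega)$ under both measures, uniformly in $j$.

First let $g=1$ and let $\Theta$ be Lipschitz. The expectation in the statement equals
\[
\E^*\int_0^{T\wedge\tau}X_t\,e^{-\rho_Lt}(H_t-a)\,dt,\qquad X_t=e^{\rho_Lt}\Lambda_t\,\Theta(t,\widetilde Y_t).
\]
For $\delta>0$, let $[t]=\delta\lfloor t/\delta\rfloor$ and
\[
X^\delta_t=e^{\rho_L[t]}\,(\Lambda_{[t]}\wedge\delta^{-1})\,\Theta([t],\widetilde Y_{[t]}).
\]
Lemma \ref{lem_apriori} gives $\int_0^T\E^*|\widetilde Y_t-\widetilde Y_{[t]}|\,dt\leq C\sqrt\delta$ for $\delta\leq1$; the dividends contribute at most $\delta\,\E^*Z_{T\wedge\tau}$. The law of $\Lambda$ does not depend on $j$, and $\Lambda$ has moments of all orders. Since $\Theta$ is bounded and Lipschitz, $X^\delta-X\to0$ in $L^2$ as $\delta\to0$, uniformly in $j$.

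For fixed $\delta$, the integral with $X^\delta$ in place of $X$ tends to zero as $j\to\infty$. Indeed, \eqref{avg} applies on each of the finitely many grid intervals, and $\widehat a_j\to a$. The Cauchy--Schwarz inequality completes this case.

In general, approximate $\Theta$ uniformly by Lipschitz functions. Approximate $g$ in $L^2([\uy,N])$ by Lipschitz functions $\widetilde g$ with the same bound. By Lemma \ref{lem_apriori},
\[
\E\int_0^{T\wedge\tau}|g-\widetilde g|^2(Y_t)\,dt\leq C\int_{\uy}^N|g-\widetilde g|^2+\frac{C\|g\|_\infty^2}{N^2}
\]
uniformly in $j$. A second use of the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_converse}]
\emph{Step 1: the range of $a$.} From $0\leq\oF\leq K(a_-)$ and \eqref{osc}, we get $a_-\leq a\leq\uH(\oy)$.

Consider next a \emph{band strategy} on an interval $[y_1,y_2]\subset[\uy,\infty)$. It uses a fixed Borel feedback portfolio and reflects at $y_2$. At time zero and at each visit to $y_1$, it pays down to $\uy$ and issues up to $y_2$. Its cycles are i.i.d.\ with positive length, so its issuance costs are $O(k)$. The band strategy on $[\uy,\uy+\delta]$ with $U=0$ is allowed by every rule, and it has $H\leq\uy+\delta$. Hence $K(a)\geq K(\uy+\delta)$ for all $\delta>0$. So $a\leq\uy$, and $a\in[a_-,a_+]$.

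\emph{Step 2: the bank stays below $y_a$.} Fix $T$. Choose $(1/j)$-optimal strategies with $\P(\tau>T)\geq p(T,y_0;\Gamma_j,\kappa_j')-1/j$. We always have $H_t-a\geq(1-\bar h)(Y_t-y_a)$. Lemma \ref{lem_avg} with $\Theta=1$ and $g=\1_{(y_a,\infty)}$ thus gives $\E\int_0^{T\wedge\tau}(Y_t-y_a)^+dt\to0$. By Lemma \ref{lem_apriori}, the expected time spent in $[y_a,y_a+\delta]$ is at most $C\delta$. Therefore
\begin{equation}\label{above}
\E\int_0^{T\wedge\tau}\1_{\{Y_t\geq y_a\}}\,dt\to0 .
\end{equation}
If $a=a_-$, this says that $\E[T\wedge\tau]\to0$, and the theorem follows. Assume from now on that $a>a_-$.

\emph{Step 3: comparison.} For $y\leq y_a$, the function $S(y,\cdot)$ is convex and uniformly Lipschitz on the nondegenerate interval $[\uH(y),y]$, which contains $a$. A one-sided derivative at $a$ therefore provides a bounded Borel function $g$ such that
\[
|\Sigma(y,u)|^2\geq S(y,H)\geq s_a^2(y)+g(y)(H-a)\qquad\text{for all }u\in\Gamma_0(y),
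\]
where $H=H(y,u)$. By \eqref{drift}, we also have $b^{\P}(y,u)=\beta_a(y)-(1-\chi)\lambda(H-a)$.

Take $\psi$ from Lemma \ref{lem_test}, with $\phi=0$ on $[0,T-\delta]$ and $\phi=1$ on $[T,\infty)$. Since $\psi_{yy}\leq0$, for $y<y_a$ we obtain
\begin{equation}\label{gen}
\psi_t+b^{\P}\psi_y+\tfrac12|\Sigma|^2\psi_{yy}\leq M(t,y)\,(H-a),\qquad M=\tfrac12g\,\psi_{yy}-(1-\chi)\lambda\psi_y .
\end{equation}
For $y>y_a$, the left-hand side equals $\psi_t$, which is bounded. Dividends do not increase $\psi$, and $\psi(t,y)\geq\phi(t)$. It\^o's formula under $\P$ now gives
\[
\P(\tau>T)\leq\psi(0,y_0)+\E\int_0^{T\wedge\tau}\Big(M(t,Y_t)\1_{\{Y_t<y_a\}}(H_t-a)+\|\phi'\|_\infty\1_{\{Y_t\geq y_a\}}\Big)dt .
\]
The function $M\1_{\{y<y_a\}}$ is a sum of two products of the type covered by Lemma \ref{lem_avg}. By that lemma and \eqref{above}, the expectation tends to zero. Hence
\[
\limsup_j\P(\tau>T)\leq\psi(0,y_0)\leq p_a(T-\delta,y_0).
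\]
Let $\delta\downarrow0$, and use that $\tau^a$ has no atom at $T$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm_main}}
\begin{proof}
Part (i) is Theorem \ref{thm_response} with $a=a_\eta$.

Suppose that rules $\Gamma_j$ meet a target $\eta$ at costs $\kappa'_j\to0$. Their values are bounded. Write any limit point of the values as $y_0-1+K(a)$. Theorem \ref{thm_converse} gives $p_a(T,y_0)\geq\eta$. This is impossible if $\eta>\bar\eta$, which proves the last assertion.

If $\eta<\bar\eta$, it gives $a\geq a_\eta$. Since $K$ is decreasing, $\limsup_jv(y_0;\Gamma_j,\kappa'_j)\leq V_\eta$. Together with (i), this proves (iii). For (ii), take $\Gamma_j=\Gamma$ and use that $v(y_0;\Gamma,\kappa')$ is nonincreasing in $\kappa'$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop_rigid}}
\begin{proof}
The function $H_\Gamma$ is continuous and tends to infinity. Since $H_t\geq a$ and $K(a)\geq0$, we have $\Phi\leq K(a)$ for every strategy. If $K(a)=0$, liquidation attains this bound. Otherwise, use a band strategy on an interval where $H_\Gamma\leq a+\delta$, with a Borel selection of minimizers of $H$ as portfolio. It has $\Phi\geq K(a+\delta)-O(k)$. This proves the convergence of the values.

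Take any $\kappa'_j\to0$, and choose strategies as in Step 2 of the proof of Theorem \ref{thm_converse}. We have $H_t-a\geq H_\Gamma(Y_t)-a\geq0$. Lemma \ref{lem_avg} with $\Theta=g=1$ therefore shows that, for each $\delta>0$,
\begin{equation}\label{avoid}
\E\int_0^{T\wedge\tau}\1_{\{H_\Gamma(Y_t)>a+\delta\}}\,dt\to0 .
\end{equation}

(i) By \eqref{avoid} and Lemma \ref{lem_apriori}, $\limsup_j\E[T\wedge\tau]\leq C\,\mathrm{Leb}\{H_\Gamma\leq a+\delta\}$. The right-hand side tends to zero with $\delta$.

(ii) There are $\delta>0$ and an open interval $I\subset(\uy,y_a)$ on which $H_\Gamma>a+\delta$. Choose a Lipschitz function $\nu\geq1$ that equals $1$ outside $I$ and equals $2$ on an open subinterval $I'$. Let $\tau^\nu$ be the lifetime of the benchmark diffusion with its generator multiplied by $\nu$. The construction of $\psi$ in Lemma \ref{lem_test} applies to this diffusion as well.

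For the new $\psi$, inequality \eqref{gen} holds outside $I$, and it holds on $I$ up to a bounded error. By \eqref{avoid}, this error vanishes in the limit. Step 3 of the proof of Theorem \ref{thm_converse} thus gives $\limsup_j\P(\tau>T)\leq\P(\tau^\nu>T)$.

By a time change, we may take $\tau^\nu=\int_0^{\tau^a}dt/\nu(Y^a_t)\leq\tau^a$. The diffusion $Y^a$ is nondegenerate. By the support theorem, with positive probability it spends time at least $T/2$ in $I'$ and first reaches $\uy$ during $(T,5T/4)$. On this event, $\tau^\nu\leq T<\tau^a$. Hence $\P(\tau^\nu>T)<p_a(T,y_0)$.
\end{proof}

\end{document}
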